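\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\hr}{\leq_{\text{\rm hr}}}
\newcommand{\lr}{\leq_{\text{\rm lr}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{A half-moment threshold for the preservation of the hazard rate order under random summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For i.i.d.\ non-negative summands, random summation preserves the hazard rate order exactly when the partial sums increase in that order (the MCSR property). The usual sufficient condition, an increasing failure rate, excludes heavy tails. We ask which tails are compatible with MCSR. Suppose that the moment generating function of a summand $X$ has a finite abscissa of convergence $\gamma$. We show that MCSR forces $E\sqrt X e^{\gamma X}=\infty$. When this moment is finite, two non-zero random sums whose indices have suitable exponential moments are never ordered, unless the indices have the same law given that they are positive. For hyperbolically completely monotone densities we prove the converse: if the moment is infinite, then all convolution powers, including the fractional ones, increase in the likelihood ratio order. Thus Lomax, beta prime and inverse gamma summands are MCSR if and only if their tail index is at most $1/2$, and generalized inverse Gaussian summands if and only if $\lambda\geq-1/2$. The same criterion decides the question for the associated mixed Poisson laws.
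\end{abstract}

\noindent 2020 Mathematics Subject Classification: 60E15; 60E07; 60G50; 62N05.

\medskip
\noindent{\it Keywords and phrases}: Hazard rate order; Likelihood ratio order; Random sum; Monotone convolution survival ratio; Heavy tails; Hyperbolic complete monotonicity

\section{Introduction}

Random sums describe aggregate claims in insurance, lead time demands in inventory theory and accumulated damage in reliability. In these models one often needs an ordering of the numbers of terms to carry over to the sums (see M\"uller and Stoyan \cite{ms} or Shaked and Shanthikumar \cite{ss}). For the hazard rate order, Sang\"uesa \cite[Proposition 5.3]{sa} observed that this happens precisely when the independent non-negative summands have a monotone convolution survival ratio (MCSR), that is, when each partial sum is smaller than the next one in the hazard rate order. Conditions of this type appear in inventory theory (Rosling \cite{ro}, Adri\'an et al.\ \cite{abs}). The sufficient conditions for MCSR in \cite{sa}, like the classical ones of Karlin and Proschan \cite{kp} and Shanthikumar and Yao \cite{sy}, are of increasing failure rate (IFR) or log-concavity type, so they require an exponential moment. This raises the question studied here: {\it which tails can i.i.d.\ MCSR summands have, and which of the standard non-IFR models are MCSR?}

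The answer depends on the half moment of the summands, computed after the exponential part of the tail has been removed. The exponent $1/2$ has appeared in three related problems. Simon \cite{si1,si2} proved that the positive $\alpha$-stable semigroup is totally positive of order two if and only if $\alpha\leq1/2$; his proofs use self-similarity and multiplicative factorizations. Rafferty, Chleboun and Grosskinsky \cite{rcg}, working on particle systems, showed that the ratio between a convolution power of a subexponential lattice density and the density itself cannot increase if the mean is finite, or if the density decays like $n^{-b}$ with $3/2<b\leq2$. Recently, Shneer \cite{sh} studied the inequality $P(X_1+X_2>x)\leq2P(X_1>x)$. He proved that it forces $E\sqrt{X_1}=\infty$ for non-zero summands, and verified it, among other cases, for Pareto and Fr\'echet laws of index at most $1/2$. That inequality bounds a ratio of tails, whereas MCSR asks for the monotonicity of infinitely many such ratios.

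We obtain three results. First, if a non-negative summand $X$ has a finite abscissa of convergence $\gamma$ and $E\sqrt Xe^{\gamma X}<\infty$, we determine all the hazard rate comparisons between random sums whose indices have suitable exponential moments, and find only trivial ones (Theorem \ref{tobs}). Second, we give a condition on the Laplace transform under which all the convolution powers of a law increase in the likelihood ratio order (Theorem \ref{tcrit}). It needs neither log-concavity nor self-similarity. Third, we prove that every hyperbolically completely monotone (HCM) density with $E\sqrt Xe^{\gamma X}=\infty$ meets this condition (Theorem \ref{thcm}). Together they characterize MCSR in Bondesson's HCM class \cite{bo}, which contains many of the usual parametric loss models (Theorem \ref{tmain}). Outside this class the moment condition remains necessary when $\gamma<\infty$, but it is not sufficient (Example \ref{exnot}).

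The characterization is stated in Section \ref{smain}, along with examples. Sections \ref{sobs}, \ref{scrit} and \ref{shcm} prove the three results above, in the same order. Section \ref{sapp} gives consequences for tails of random sums and for discrete and mixed summands.

\section{Main result}\label{smain}

Throughout, $X,X_1,X_2,\dots$ are i.i.d.\ non-negative random variables, $S_0=0$ and $S_n=X_1+\dots+X_n$. The summation indices $N$ and $M$ take values in $\{0,1,2,\dots\}$ and are independent of the summands. Increasing and decreasing are meant in the weak sense. We put
\[\gamma:=\sup\{\lambda\geq0:\ Ee^{\lambda X}<\infty\},\]
and call $X$ heavy-tailed if $\gamma=0$. When $\gamma<\infty$, the support of $X$ is unbounded, and we write
\begin{equation}\phi(s):=Ee^{(\gamma-s)X},\quad s>0.\label{phi}\end{equation}

\begin{defn}
Let $Y$ and $Z$ have survival functions $\bar F$ and $\bar G$, and densities $f$ and $g$ with respect to a common dominating measure.
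\begin{enumerate}[(a)]
\item $Y\hr Z$ if $\bar G/\bar F$ is increasing.
\item $Y\lr Z$ if the densities can be chosen so that $g/f$ is increasing.
\item $X$ is MCSR if $S_n\hr S_{n+1}$ for every $n\geq1$.
\item $Y$ has a decreasing reversed hazard rate (DRHR) if its distribution function is log-concave.
\end{enumerate}
\end{defn}

The order $\lr$ implies $\hr$. It is closed under weak convergence \cite[Section 1.4]{ms}, and it is unaffected when both densities are multiplied by the same positive function. Also, if $Y_\theta$ increases with $\theta$ in $\lr$ and $\Theta\lr\Theta'$, then the mixtures satisfy $Y_\Theta\lr Y_{\Theta'}$ \cite[Section 1.C]{ss}. We call this last fact the mixture property.

\begin{defn}
A function $f:(0,\infty)\to(0,\infty)$ is HCM if, for each $u>0$, the product $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$.
\end{defn}

By \cite[Section 5.2 and Theorem 5.3.1]{bo}, the HCM functions are those of the form
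\begin{equation}
\begin{gathered}
f(x)=Cx^{\beta-1}h_1(x)h_2(1/x),\\
h_j(x)=\exp\Big\{-b_jx+\int_{[1,\infty)}\log\frac{y+1}{y+x}\,\Gamma_j(dy)\Big\},
\end{gathered}\label{rep}
\end{equation}
where $C>0$, $\beta\in\mathbb R$, $b_j\geq0$, and the $\Gamma_j$ are non-negative measures with $\int(1+y)^{-1}\Gamma_j(dy)<\infty$. In this class the half moment can be read off from the density.

\begin{lem}\label{lind}
Let $X$ have the density \eqref{rep}. Then $\gamma=b_1<\infty$. If $f_0(x):=e^{\gamma x}f(x)$, then
\[\alpha:=-1-\lim_{x\to\infty}\frac{xf_0'(x)}{f_0(x)}=\Gamma_1([1,\infty))-\beta\in(-\infty,\infty],\]
and $E\sqrt Xe^{\gamma X}=\infty$ if and only if $\alpha\leq1/2$.
\end{lem}
\begin{proof}
Differentiation of \eqref{rep} gives
\[x\Big(\frac{f'(x)}{f(x)}+b_1\Big)=\beta-1-\int\frac{x\,\Gamma_1(dy)}{x+y}+\frac{b_2}{x}+\int\frac{\Gamma_2(dy)}{1+xy}.\]
The right-hand side is $o(x)$ as $x\to\infty$, so $\gamma=b_1$. It decreases to $\beta-1-\Gamma_1([1,\infty))$. If $\alpha\leq1/2$, then $x^{3/2}f_0(x)$ is increasing and $\int\sqrt xf_0(x)dx$ diverges. If $\alpha>1/2$, then $f_0(x)=O(x^{-3/2-\epsilon})$ for some $\epsilon>0$, and the integral converges.
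\end{proof}

\begin{thm}\label{tmain}
Let $X$ have an HCM density. The following statements are equivalent.
\begin{enumerate}[(a)]
\item $E\sqrt Xe^{\gamma X}=\infty$, that is, $\alpha\leq1/2$.
\item $S_n\lr S_{n+1}$ for every $n\geq0$.
\item $X$ is MCSR.
\item $S_N\hr S_M$ whenever $N\hr M$.
\item $S_n\hr S_m$ for at least one pair $1\leq n<m$.
\end{enumerate}
When they hold, the subordinator $(X(t))_{t\geq0}$ with $X(1)=_{\text{\rm st}}X$ satisfies $X(t)\lr X(t')$ for all real $0\leq t<t'$.
\end{thm}
\begin{proof}
Theorems \ref{tcrit} and \ref{thcm} below show that (a) implies the final assertion, and hence (b). Clearly (b) $\Rightarrow$ (c) $\Rightarrow$ (e). The equivalence of (c) and (d) is \cite[Proposition 5.3(a)]{sa}. Finally, Theorem \ref{tobs} with $N=n$ and $M=m$ shows that (e) fails whenever (a) does.
\end{proof}

So, for an HCM law, either all the sums $S_1,S_2,\dots$ are ordered in the likelihood ratio order, or no two of them are ordered even in the hazard rate order.

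\begin{example}\rm
The following densities, given up to constants, are HCM (see \cite[Chapters 4 and 5]{bo}). Here $a,b>0$ and $0<c\leq1$. In the fifth row $\gamma\geq0$, with $\lambda<0$ if $\gamma=0$ (the inverse gamma case).
\begin{center}\small
\begin{tabular}{lll}
Family & Density & MCSR if and only if\\ \hline
Lomax (Pareto II) & $(1+x)^{-a-1}$ & $a\leq1/2$\\
Beta prime & $x^{b-1}(1+x)^{-a-b}$ & $a\leq1/2$\\
Burr & $x^{c-1}(1+x^c)^{-a-1}$ & $ac\leq1/2$\\
Fr\'echet & $x^{-c-1}\exp(-x^{-c})$ & $c\leq1/2$\\
Gen.\ inverse Gaussian & $x^{\lambda-1}\exp(-\gamma x-b/x)$ & $\lambda\geq-1/2$\\
Weibull & $x^{c-1}\exp(-x^c)$ & $c=1$\\
Lognormal & $x^{-1}\exp(-a\log^2x)$ & never
\end{tabular}
\end{center}
In the fifth row, the laws with $-1/2\leq\lambda<1$ are MCSR but not IFR, and the inverse Gaussian law lies exactly on the boundary. The table also shows that the property is not monotone in the weight of the tail. It holds for exponential tails, fails for moderately heavy ones, and holds again for very heavy ones.
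\end{example}

\section{An obstruction to the hazard rate comparison of random sums}\label{sobs}

In this section $X$ may be continuous, discrete or mixed. We use two known results. The first is due to Denisov, Foss and Korshunov \cite[Theorem 2]{dfk}: if $X$ is heavy-tailed and $Ez^N<\infty$ for some $z>1$, then
\begin{equation}\liminf_{x\to\infty}\frac{P(S_N>x)}{P(X>x)}=EN.\label{dfk}\end{equation}
The second is \cite[Theorem 2.2(a)]{sa}: for densities with respect to any common dominating measure $\mu$,
\begin{equation}Y\hr Z\iff f(x)\bar G(x)\geq g(x)\bar F(x)\quad\mu\text{-a.e.}\label{dens}\end{equation}

\begin{thm}\label{tobs}
Assume that $\gamma<\infty$ and $E\sqrt Xe^{\gamma X}<\infty$. Let $N$ and $M$ be indices, neither of them a.s.\ zero, such that $Ez^N+Ez^M<\infty$ for some $z>Ee^{\gamma X}$. Then $S_N\hr S_M$ if and only if there is $p\in(0,1]$ with
\begin{equation}P(N=n)=p\,P(M=n),\quad n\geq1.\label{prop}\end{equation}
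In particular, $X$ is not MCSR.
\end{thm}
\begin{proof}
Under \eqref{prop}, the ratio $P(S_M>x)/P(S_N>x)$ equals $1$ for $x<0$ and $1/p$ for $x\geq0$. Hence $S_N\hr S_M$ if and only if $p\leq1$. It remains to show that $S_N\hr S_M$ implies \eqref{prop} for some $p>0$.

Suppose first that $\gamma=0$. The ratio $P(S_M>x)/P(S_N>x)$ increases to a limit. By \eqref{dfk}, applied to both indices, this limit is $EM/EN$. Therefore
\begin{equation}D(x):=EM\cdot P(S_N>x)-EN\cdot P(S_M>x)\geq0,\quad x\geq0.\label{D}\end{equation}
Let $P_N$ and $P_M$ be the probability generating functions of the indices. For $s>0$,
\begin{equation}\int_0^\infty e^{-sx}D(x)dx=\frac{EM\,[1-P_N(\phi(s))]-EN\,[1-P_M(\phi(s))]}{s}.\label{LD}\end{equation}
We have $1-P_N(y)=(1-y)EN+O((1-y)^2)$ as $y\uparrow1$, and likewise for $M$. The linear terms cancel, so \eqref{LD} is $O((1-\phi(s))^2/s)$ as $s\downarrow0$. Since $(1-e^{-sX})/\sqrt s\leq\sqrt X$, dominated convergence gives $(1-\phi(s))/\sqrt s\to0$. Thus $\int_0^\infty D(x)dx=0$, and $D=0$ a.e. The numerator in \eqref{LD} then vanishes for every $s>0$. As $\phi$ is not constant, $1-P_N=(EN/EM)(1-P_M)$ identically, which is \eqref{prop}.

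Now let $\gamma>0$ and $m:=Ee^{\gamma X}$. Let $\widetilde X$ have the law $m^{-1}e^{\gamma x}P(X\in dx)$. It is heavy-tailed and has a finite half moment. Weighting the law of $S_N$ by $e^{\gamma x}$ and normalizing gives the law of a random sum of copies of $\widetilde X$. Its index $\widetilde N$ has $P(\widetilde N=n)$ proportional to $m^nP(N=n)$, so $E(z/m)^{\widetilde N}<\infty$. The same holds for $S_M$.

We check the known fact that this weighting preserves the order. Let $f,\bar F$ and $g,\bar G$ be the densities and the (strictly positive) survival functions of $S_N$ and $S_M$. By \eqref{dens} and the monotonicity of $\bar G/\bar F$, for $\mu$-a.e.\ $x$ we have $f(x)\bar G(y)\geq g(x)\bar F(y)$ for all $y\geq x$. Consequently,
\[f(x)\Big[e^{\gamma x}\bar G(x)+\gamma\int_x^\infty e^{\gamma y}\bar G(y)dy\Big]\geq g(x)\Big[e^{\gamma x}\bar F(x)+\gamma\int_x^\infty e^{\gamma y}\bar F(y)dy\Big].\]
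The brackets are the unnormalized survival functions of the weighted laws, so these laws are ordered by \eqref{dens}. The first case now gives \eqref{prop} for $\widetilde N$ and $\widetilde M$, and hence for $N$ and $M$, with another constant.
\end{proof}

\begin{rem}\rm
For $\gamma=0$, $N=1$ and $M=2$, the conclusion also follows by combining Foss and Korshunov \cite[Theorem 1]{fk} with Shneer \cite[Proposition 7]{sh}. The idea of testing monotonicity against the limit at infinity is used in \cite{rcg}. The reversed hazard rate order has no such obstruction. Summands with a decreasing density are DRHR, whatever their tail, so their partial sums increase in that order \cite[Remark 5.2]{sa}.
\end{rem}

\begin{example}\rm
Poisson laws with different positive means never satisfy \eqref{prop}. Hence two compound Poisson sums with the same lognormal claims and different positive intensities are never comparable in $\hr$, although the claim numbers are ordered in $\lr$. The same holds for any heavy-tailed claims with a finite half moment.
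\end{example}

\begin{example}\label{exnot}\rm
Let $\phi(s)=\exp(-s^{1/2}-s^{3/4})$, so that $X$ is a sum of two independent positive stable variables. Then $\gamma=0$ and $E\sqrt X=\infty$. The derivation of \eqref{D} and \eqref{LD} did not use the half moment. So $S_1\hr S_2$ would make $(1-\phi(s))^2/s$ the Laplace transform of a non-negative function, and hence decreasing. But this function equals $1+2s^{1/4}+O(s^{1/2})$ as $s\downarrow0$. Thus $X$ is not MCSR, and the HCM assumption in Theorem \ref{tmain} cannot be dropped.
\end{example}

\section{A criterion for the likelihood ratio ordering of convolution powers}\label{scrit}

Let $\Omega:=\mathbb C\setminus(-\infty,0]$.

\begin{defn}
The class $\mathcal Q$ consists of the analytic functions $W$ on $\Omega$ which are strictly positive on $(0,\infty)$ and satisfy
\[\re W(s)\geq0\quad\text{and}\quad\im W(s)\geq0\qquad\text{whenever }\im s>0.\]
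\end{defn}

By reflection and the minimum principle, such a function has $\re W>0$ on all of $\Omega$. It is also a complete Bernstein function \cite[Theorem 6.2]{ssv}. In particular, $W$ is increasing and $W(s)/s$ is completely monotone on $(0,\infty)$.

We begin with a lemma on sign changes. For a bounded measurable function $\kappa$ on $\mathbb R$ which vanishes on some half-line $(-\infty,-a)$, with $a\geq0$, put
\[\mathcal E_\kappa(s):=\exp\int_{\mathbb R}\Big(\frac1{u+s}-\frac u{1+u^2}\Big)\kappa(u)du,\quad s\in\mathbb C\setminus(-\infty,a].\]
The idea of controlling sign changes through the level crossings of $\kappa$ comes from Kwa\'snicki's work on bell-shaped functions \cite{kw}. The splitting in the proof, with one log-concave factor, is in the spirit of Yamazato \cite{ya}. The property that we need is the closure of the DRHR class under convolution (see \cite{sn} or \cite[Theorem 4.11]{sa}).

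\begin{lem}\label{lsign}
Let $\kappa$ be as above. Suppose that, for some $u_0\geq0$,
\[-1\leq\kappa\leq0\ \text{ on }(-\infty,u_0)\qquad\text{and}\qquad\kappa\geq0\ \text{ on }(u_0,\infty).\]
Let $h$ be a continuous real function on $(0,\infty)$ whose Laplace transform, for large $s$, converges absolutely and equals $C\mathcal E_\kappa(s)$, with $C>0$. Then there are no points $x<y$ with $h(x)<0<h(y)$.
\end{lem}
\begin{proof}
Replacing $h(x)$ by $e^{u_0x}h(x)$ replaces $\kappa(u)$ by $\kappa(u+u_0)$ and changes only the constants $C$ and $a$. So we may assume that $u_0=0$. Let $\kappa_+:=\kappa1_{(0,\infty)}$. The Laplace transform of $h$ is then $C'\mathcal E_{\kappa_+}(s)R(s)$, where $C'>0$ and
\[R(s):=\exp\int_{-a}^0\frac{\kappa(u)}{u+s}du.\]

Take a positive integer $m\geq\sup\kappa_+$. As $0\leq\kappa_+/m\leq1$, the function $\mathcal E_{\kappa_+/m}$ is a Stieltjes function \cite[Theorems 6.10 and 7.3]{ssv}. It is therefore the Laplace transform of a non-zero measure consisting of a possible atom at $0$ and a completely monotone density. The distribution function of this measure is concave on $[0,\infty)$, so its normalized restriction to any interval $[0,T]$ is DRHR. The $m$-th convolution power of the restriction is DRHR too, and on $[0,T]$ it is proportional to the $m$-th power of the whole measure. Since $T$ is arbitrary,
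\[\mathcal E_{\kappa_+}(s)=\int_{[0,\infty)}e^{-sx}dL(x)=s\int_0^\infty e^{-sx}L(x)dx,\]
where $L$ is increasing and log-concave, zero on $(-\infty,0)$ and strictly positive on $(0,\infty)$.

Next, $-1\leq\kappa\leq0$ on $(-a,0)$ implies that $0\leq\arg R(s)\leq\pi$ for $\im s>0$. Moreover, $R$ is analytic outside $[0,a]$, real on the rest of the real line, and $R(\infty)=1$. By Nevanlinna's representation, $R(s)=1-\int_{[0,a]}(s-v)^{-1}\sigma(dv)$ for a finite non-negative measure $\sigma$. The function $s/(s-v)$ is the Laplace transform of $\delta_0(dy)+ve^{vy}dy$. Hence, for $s>a$,
\[sR(s)=s-\int_{[0,\infty)}e^{-sy}\nu(dy),\]
where $\nu$ is a non-negative measure.

By the uniqueness of Laplace transforms, $h(x)dx=C'[dL(x)-(L*\nu)(x)dx]$. Thus, for a.e.\ $x>0$,
\[\frac{h(x)}{C'L(x)}=\frac{L'(x)}{L(x)}-\int_{[0,\infty)}\frac{L(x-y)}{L(x)}\,\nu(dy).\]
Since $L$ is log-concave, $L'/L$ is decreasing and $L(x-y)/L(x)$ is increasing in $x$ for each $y\geq0$. So the continuous function $h/L$ is decreasing, which proves the lemma.
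\end{proof}

\begin{thm}\label{tcrit}
Assume that $\gamma<\infty$ and that $V(s):=-s\phi'(s)/\phi(s)$ extends to a function in $\mathcal Q$. Then $X$ is infinitely divisible, and the subordinator with $X(1)=_{\text{\rm st}}X$ satisfies $X(t)\lr X(t')$ for all $0\leq t<t'$.
\end{thm}
\begin{proof}
The comparison with $X(0)=0$ is trivial, so let $t>0$.

{\it Step 1: reduction to bounded functions.} For $W\in\mathcal Q$, put
\[\psi(s):=\int_1^s\frac{W(z)}{z}dz,\quad s\in\Omega.\]
As $\psi'$ is completely monotone, $e^{-t\psi}$ is the Laplace transform on $(0,\infty)$ of a measure $\mu_t$ on $[0,\infty)$, and $e^{-x}\mu_t(dx)$ is a probability measure. For $W=V$ we have $e^{-\psi}=\phi/\phi(1)$. In that case the measures $\phi(1)^te^{-\gamma x}\mu_t(dx)$ form a convolution semigroup of probability laws, which at $t=1$ gives the law of $X$. It is therefore enough to prove that, for every $W\in\mathcal Q$, the laws $e^{-x}\mu_t(dx)$ increase with $t$ in $\lr$.

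The functions $W_k:=(1/W+1/k)^{-1}$ belong to $\mathcal Q$, satisfy $|W_k|\leq k$ on $\Omega$, and increase to $W$ on $(0,\infty)$ as $k\to\infty$. The corresponding laws converge weakly, because their Laplace transforms converge. Since $\lr$ is closed under weak convergence, we assume from now on that $|W|\leq k$.

{\it Step 2: boundary values.} As $|\psi'(s)|\leq k/|s|$, the function $\psi$ extends continuously from the upper half-plane to the negative half-line. Write this extension as
\[\psi(-u)=\rho(u)+i\theta(u),\quad u>0.\]
For $0<\vartheta<\pi$ we have $u\,\partial_u\psi(ue^{i\vartheta})=W(ue^{i\vartheta})$, whose real and imaginary parts are non-negative. Letting $\vartheta\uparrow\pi$, we see that {\it both $\rho$ and $\theta$ are increasing}. Furthermore,
\[\psi(ue^{i\vartheta})=\psi(u)+i\int_0^\vartheta W(ue^{i\omega})d\omega.\]
Hence $0<\im\psi\leq k\pi$ on the upper half-plane, $0<\theta\leq k\pi$, and $|\psi(s)-\psi(|s|)|\leq k\pi$ on $\Omega$. Also, $W(1)\log u\leq\psi(u)\leq k\log u$ for $u\geq1$. It follows that $\rho(u)\to\infty$ as $u\to\infty$. It also follows that, for $t$ in a compact subset of $(0,\infty)$, there are $K,\delta>0$ with
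\begin{equation}(1+|\psi(s)|)\,|e^{-t\psi(s)}|\leq K|s|^{-\delta},\quad s\in\Omega,\ |s|\geq1/2.\label{bound}\end{equation}

{\it Step 3: densities.} Let $\mathcal C$ be the contour formed by the two rays $1+re^{\pm3\pi i/4}$, $r\geq0$, oriented upwards, and define
\[f_t(x):=\frac1{2\pi i}\int_{\mathcal C}e^{sx-t\psi(s)}ds,\quad t,x>0.\]
By \eqref{bound}, this function is real analytic in $x$, and $\partial_tf_t(x)$ exists and is jointly continuous. By \eqref{bound}, Fubini's theorem and Cauchy's formula, the Laplace transforms of $f_t$ and $\partial_tf_t$ converge absolutely for $s>1$, and equal $e^{-t\psi(s)}$ and $-\psi(s)e^{-t\psi(s)}$. In particular, $f_t$ is a density of $\mu_t$. Being analytic and non-zero, $f_{t/2}$ is strictly positive outside a discrete subset of $(0,\infty)$. So $f_{t/2}*f_{t/2}$ is strictly positive and lower semicontinuous on $(0,\infty)$, and hence locally bounded away from $0$. It equals $f_t$ a.e., and we conclude that $f_t>0$ everywhere on $(0,\infty)$.

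{\it Step 4: one sign change.} Fix $t>0$ and $c\in\mathbb R$. The function $h:=cf_t-\partial_tf_t$ has Laplace transform $(c+\psi)e^{-t\psi}$. The function $\log(c+\psi)-t\psi$ is analytic on the upper half-plane, and its imaginary part is bounded. Except for at most two values of $u$, the boundary value of this imaginary part at the point $-u$ is $-\pi\kappa(u)$, where
\[\pi\kappa(u):=\begin{cases}t\theta(u)-\arg\big(c+\rho(u)+i\theta(u)\big),&u>0,\\ -\pi\,1_{\{c+\psi(-u)<0\}},&u<0,\end{cases}\]
and the argument lies in $(0,\pi)$. Put $\kappa(0):=0$. Then $\kappa$ is bounded and $\kappa\geq-1$. It vanishes on some half-line $(-\infty,-a)$, because $\psi(\infty)=\infty$. A bounded harmonic function is the Poisson integral of its boundary values. Therefore $(c+\psi)e^{-t\psi}=C\mathcal E_\kappa$ for some $C>0$, first on the upper half-plane and then, by continuity, on $(a,\infty)$.

For $u>0$, the inequality $\kappa(u)\geq0$ holds if and only if either $t\theta(u)\geq\pi$, or
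\begin{equation}t\theta(u)<\pi\quad\text{and}\quad c+\rho(u)\geq\theta(u)\cot(t\theta(u)).\label{cross}\end{equation}
The function $y\cot(ty)$ is decreasing on $(0,\pi/t)$, while $\rho$ and $\theta$ are increasing. So if $\kappa(u)\geq0$ at some $u>0$, the same is true at every larger $u$. Such a point exists, since $y\cot(ty)\leq1/t$ on that interval and $\rho(u)\to\infty$. Thus Lemma \ref{lsign} applies, with $u_0:=\inf\{u>0:\kappa(u)\geq0\}$.

Finally, let $q(x):=\partial_t\log f_t(x)$. If $q(x)>q(y)$ for some $x<y$, any $c$ strictly between these two values would give $h(x)<0<h(y)$, contrary to the lemma. Hence $\partial_t\log f_t(x)$ is increasing in $x$ for each $t>0$. Integrating in $t$, we find that $f_{t'}/f_t$ is increasing whenever $t<t'$.
\end{proof}

\begin{rem}\rm
For the positive $\alpha$-stable law, $V(s)=\alpha s^\alpha$ belongs to $\mathcal Q$ exactly when $\alpha\leq1/2$. Theorems \ref{tobs} and \ref{tcrit} therefore contain the theorem of Simon \cite{si1}. Note also that $\mathcal Q$ is closed under addition. So the hypothesis of Theorem \ref{tcrit} is preserved under sums of independent variables with the same $\gamma$.
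\end{rem}

\section{The Laplace transform of an HCM density}\label{shcm}

In polar coordinates, the hypothesis of Theorem \ref{tcrit} says that $|\phi(ue^{i\vartheta})|$ decreases in $u$ and increases in $\vartheta\in(0,\pi)$. The second monotonicity holds for every HCM density, by Bondesson's theorem that these are generalized gamma convolutions \cite[Theorem 5.1.2]{bo}. We borrow his hyperbolic change of variables. The new point is that, when $\alpha\leq1/2$, the remaining radial integral can be computed as well, and this gives the first monotonicity.

\begin{thm}\label{thcm}
Let $X$ have an HCM density with $\alpha\leq1/2$. Then $\phi$ extends analytically to $\Omega$, and there is a non-zero, non-negative measure $\Xi$ on $[0,\infty)^2$ such that
\begin{equation}|\phi(ue^{i\vartheta})|^2=\int e^{-u[A+B(1+\cos\vartheta)]}\,\Xi(dA,dB),\quad u>0,\ |\vartheta|<\pi.\label{mod}\end{equation}
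Consequently, $-s\phi'(s)/\phi(s)$ belongs to $\mathcal Q$.
\end{thm}
\begin{proof}
Write $f_0(x)=x^{-3/2}g(1/x)$, with $f_0$ as in Lemma \ref{lind}. Since $\alpha<\infty$, the measure $\Gamma_1$ is finite. Let $\Gamma_1^*$ be its image under $y\mapsto1/y$. From \eqref{rep} and the identity
\[\frac{y+1}{y+1/z}=z\,\frac{1/y+1}{1/y+z}\]
we obtain
\begin{equation}g(z)=C\exp\Big\{-b_2z+\int_{[0,\infty)}\log\frac{y+1}{y+z}\,\Gamma(dy)\Big\},\label{g}\end{equation}
where
\[\Gamma:=(\tfrac12-\alpha)\delta_0+\Gamma_1^*+\Gamma_2.\]
The assumption $\alpha\leq1/2$ says that $\Gamma$ is a non-negative measure. Hence $-g'/g$ is completely monotone, and so is $g$. Moreover $g(\infty)=0$, because $f_0$ is integrable near $0$. Thus $g(z)=\int_{(0,\infty)}e^{-yz}\eta(dy)$ for a non-negative measure $\eta$, and
\[\phi(s)=\int_0^\infty e^{-sx}f_0(x)dx=\int_{(0,\infty)}\sqrt{\pi/y}\;e^{-2\sqrt{ys}}\,\eta(dy),\quad s>0.\]
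The last integral converges absolutely whenever $\re\sqrt s>0$. This extends $\phi$ to $\Omega$.

By \eqref{g}, $g(z)g(z')=\Phi(z+z',zz')$, where
\[\Phi(\sigma,\tau):=C^2\exp\Big\{-b_2\sigma+\int\log\frac{(y+1)^2}{y^2+\sigma y+\tau}\,\Gamma(dy)\Big\},\quad\sigma,\tau>0.\]
Both $-\partial_\sigma\log\Phi$ and $-\partial_\tau\log\Phi$ are completely monotone as functions of two variables. By Leibniz's rule and induction, so is $\Phi$. The multivariate Bernstein theorem \cite[Chapter 4]{boc} gives a non-negative measure $\Lambda$ on $[0,\infty)^2$ with
\[\Phi(\sigma,\tau)=\int e^{-a\sigma-b\tau}\Lambda(da,db).\]
It has no mass at $(0,0)$, since $\Phi(2z,z^2)=g(z)^2\to0$ as $z\to\infty$.

Let $u>0$ and $\zeta\in\mathbb R$. All the integrands below are non-negative. In
\[\phi(ue^\zeta)\phi(ue^{-\zeta})=\int_0^\infty\!\!\int_0^\infty e^{-ue^\zeta x-ue^{-\zeta}y}(xy)^{-3/2}\,\Phi\Big(\frac1x+\frac1y,\frac1{xy}\Big)dx\,dy\]
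substitute $x=v/r$ and $y=1/(vr)$, so that $(xy)^{-3/2}dx\,dy=2\,dr\,dv/v$. We get
\[\phi(ue^\zeta)\phi(ue^{-\zeta})=2\int\Lambda(da,db)\int_0^\infty e^{-br^2}dr\int_0^\infty e^{-c_+v-c_-/v}\frac{dv}v,\]
where $c_\pm:=ar+ue^{\pm\zeta}/r$. With $v=c_-p$, the inner integral becomes $\int_0^\infty e^{-c_+c_-p-1/p}\,dp/p$, and
\[c_+c_-=a^2r^2+u^2/r^2+2au\cosh\zeta.\]
We can now integrate in $r$, by the formula
\[\int_0^\infty e^{-(b+pa^2)r^2-pu^2/r^2}dr=\frac{\sqrt\pi}{2\sqrt{b+pa^2}}\,e^{-2u\sqrt{p^2a^2+pb}}.\]
The result is
\begin{equation}\phi(ue^\zeta)\phi(ue^{-\zeta})=\int e^{-u[A+B(1+\cosh\zeta)]}\,\Xi(dA,dB).\label{prod}\end{equation}
Here $\Xi$ is the image of the measure
\[\frac{\sqrt\pi\,e^{-1/p}}{p\sqrt{b+pa^2}}\,dp\,\Lambda(da,db)\]
under the map
\[A=2\sqrt{p^2a^2+pb}-2pa\geq0,\qquad B=2pa\geq0.\]

Fix $u$. The left-hand side of \eqref{prod} is even and analytic in the strip $|\im\zeta|<\pi$. It is therefore an analytic function of $w:=1+\cosh\zeta\in\Omega$. For $w\geq2$ it equals the right-hand side, which is the Laplace transform in $w$ of a non-negative measure. By Landau's theorem, a finite abscissa of convergence of such a transform is a singular point \cite[Chapter II, Theorem 5b]{wi}. So the abscissa is at most $0$, and the identity holds for all $w>0$. Taking $\zeta=i\vartheta$ gives \eqref{mod}.

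By \eqref{mod}, $\phi$ has no zeros in $\Omega$, so $V(s)=-s\phi'(s)/\phi(s)$ is analytic there. It is strictly positive on $(0,\infty)$. For $s=ue^{i\vartheta}$ with $0<\vartheta<\pi$, formula \eqref{mod} yields
\[\re V(s)=-u\,\partial_u\log|\phi(s)|\geq0,\qquad\im V(s)=\partial_\vartheta\log|\phi(s)|\geq0.\]
Hence $V\in\mathcal Q$.
\end{proof}

\section{Applications to random sums and to discrete and mixed summands}\label{sapp}

Theorem \ref{tmain} supplies non-IFR summands for the MCSR hypothesis of \cite[Corollary 5.5]{sa}, where random sums with different summands are compared. It also shows that, for heavy-tailed HCM summands of index at most $1/2$, the relative error of the single big jump approximation decreases monotonically to zero.

\begin{cor}
Let $X$ have an HCM density with $\alpha\leq1/2$.
\begin{enumerate}[(a)]
\item If $N\lr M$, then $S_N\lr S_M$.
\item If $X$ is heavy-tailed, then for every index $N$ the ratio $P(S_N>x)/P(X>x)$ is increasing in $x\geq0$, and its limit is $EN\in[0,\infty]$.
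\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem \ref{tmain}(b) and the mixture property. For (b), each ratio $P(S_n>x)/P(X>x)$ is increasing on $[0,\infty)$ by Theorem \ref{tmain}, and its limit is $n$ by \eqref{dfk}. Multiply by $P(N=n)$, sum over $n$ and apply monotone convergence.
\end{proof}

Taking $N=2$ in part (b), we see that Shneer's necessary condition $E\sqrt X=\infty$ for the inequality $P(S_2>x)\leq2P(X>x)$, $x\geq0$, is also sufficient throughout the HCM class.

Our last result carries the characterization over to discrete laws and to laws with an atom at the origin.

\begin{cor}
Let $X$ have an HCM density. Let $(Z(t))_{t\geq0}$ be independent of $X$, and either a unit rate Poisson process or a unit rate compound Poisson process with standard exponential jumps. Let $T_n$ be the sum of $n$ independent copies of $Y:=Z(X)$.
\begin{enumerate}[(a)]
\item If $\alpha\leq1/2$, then $T_n\lr T_{n+1}$ for every $n\geq0$. In particular, $Y$ is MCSR.
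\item If $\alpha>1/2$, then $T_n\hr T_m$ fails for every pair $1\leq n<m$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $T_n=_{\text{st}}Z(S_n)$. Poisson laws increase in $\lr$ with their mean, and Erlang laws increase in $\lr$ with their number of phases (zero phases included). So (a) follows from Theorem \ref{tmain} and one or two applications of the mixture property.

For (b), write $Ee^{\lambda Z(t)}=e^{tk(\lambda)}$. Here $k(\lambda)=e^\lambda-1$ in the first case, and $k(\lambda)=\lambda/(1-\lambda)$, $\lambda<1$, in the second. Since $Ee^{\lambda Y}=Ee^{k(\lambda)X}$, the abscissa of convergence of $Y$ is the finite number $\gamma_Y$ with $k(\gamma_Y)=\gamma$. The Cauchy--Schwarz inequality gives
\[E\sqrt{Z(t)}\,e^{\gamma_YZ(t)}\leq\sqrt{tk'(\gamma_Y)}\,e^{\gamma t}.\]
By Lemma \ref{lind}, it follows that $E\sqrt Ye^{\gamma_YY}<\infty$, and Theorem \ref{tobs} applies to $Y$.
\end{proof}

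\begin{example}\rm
The Sichel law is the Poisson mixture of a generalized inverse Gaussian law. It is MCSR if and only if $\lambda\geq-1/2$. The generalized Waring law is the Poisson mixture of $G_rG_b/G_a$, where the factors are independent gamma variables with the indicated shapes. The HCM class is closed under products and ratios of independent variables \cite[Chapter 5]{bo}, and $E(G_rG_b/G_a)^{1/2}=\infty$ exactly when $a\leq1/2$. So this law is MCSR if and only if $a\leq1/2$. The Poisson--lognormal law is never MCSR.
\end{example}

\end{document}
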